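# Curvature retained by scaled Newton equations and local convergence of a primal-dual interior point method for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the scaled Newton equations for nonlinear semidefinite programming near a KKT point that satisfies the second order sufficient, strict complementarity and nondegeneracy conditions. The second order condition contains a term for the curvature of the semidefinite cone, and we determine how much of this term the Newton matrix retains. If the ratio of the extreme eigenvalues of $XZ$ is at most $\kappa$, the worst-case fraction is exactly $(1+1/\kappa)/2$ for the HKM direction, $1/\sqrt\kappa$ for the NT direction and $2/(1+\kappa)$ for the dual HKM direction. With no bound on $\kappa$, the HKM direction retains one half, and no scaling matrix does better on any problem. When the retained fraction exceeds what the problem needs, the two-step method of Yamashita and Yabe converges locally from a wide neighborhood of the central path, with order $3/2$ for a suitable barrier update. When it falls short, singular Newton matrices accumulate at the solution. A damped HKM method converges from all nearby interior points if the problem needs less than one half. For every value above one half, we give a problem on which all common primal-dual step sizes and all centering parameters in $[0,1]$ fail from starting points arbitrarily near the solution.

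**Keywords** Nonlinear semidefinite programming · Primal-dual interior point method · Sigma term · Local and superlinear convergence

**Mathematics Subject Classification** 90C22 · 90C26 · 90C51 · 49M15

## 1 Introduction

This paper is concerned with the nonlinear semidefinite programming (SDP) problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad X(x)\succeq0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are smooth, and $\mathbf S^p$ is the space of real symmetric matrices of order $p$. Convexity is not assumed.

For linear SDP, Kojima, Shida and Shindoh [6] and Luo, Sturm and Zhang [8] obtained superlinear convergence of interior point methods by shrinking the neighborhood of the central path. Ji, Potra and Sheng [5] obtained order $3/2$ when the scaling matrices of the corrector steps have bounded condition numbers.

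For problem (1), Yamashita and Yabe [18] analyzed the local behavior of the method of [19]. They proved superlinear convergence for the AHO direction [1], and two-step superlinear convergence for the HRVW/KSH/M (HKM) and NT directions. The two-step result requires a starting point whose relative distance from the central path tends to zero, and its order is below $4/3$. Further two-step methods are due to Yamakawa and Yamashita [17], Okuno and Fukushima [12] and Okuno [10]. The last two also use shrinking neighborhoods and have orders below $4/3$. Okuno [11] gave a region around the central path in which the Newton equations are uniquely solvable, without assuming nondegeneracy.

Our question comes from two matrices in [18]. The HKM equations and the second order sufficient condition add to the Hessian of the Lagrangian the matrices

$$H_{ij}=\operatorname{tr}(A_iX^{-1}A_jZ)\qquad\text{and}\qquad \hat H_{ij}=2\operatorname{tr}(A_iX^\dagger A_jZ),$$

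respectively, where $A_i=\partial X/\partial x_i$ and $Z$ is the multiplier. The first lacks the factor 2. *How much of $\hat H$ does a scaled Newton method actually retain?*

This matters because the Hessian of the Lagrangian can be negative on the critical cone at a regular minimizer, as Diehl, Jarre and Vogelbusch [3] stressed for SQP-type methods. In ordinary nonlinear programming $\hat H$ is absent, and the primal-dual Newton matrix is nonsingular throughout a neighborhood of a regular solution [4]. We answer the question exactly under the regularity assumptions of [18], and we derive the consequences for local convergence. To our knowledge it has not been considered before.

The paper is arranged as follows. Sections 2 and 3 fix the assumptions and the Newton equations, and Sect. 4 contains two lemmas. In Sect. 5, we compute the retained fraction and prove that the HKM value $1/2$ is optimal among all scalings. Section 6 extends the two-step theorem of [18] to wide neighborhoods and to order $3/2$. Section 7 shows that $1/2$ is also a threshold for damped HKM iterations.

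## 2 Optimality conditions and assumptions

We write $\langle U,V\rangle=\operatorname{tr}(U^TV)$, $\operatorname{sym}U=(U+U^T)/2$ and $\mathcal A(x)h=\sum_ih_iA_i(x)$. For $w=(x,y,Z)$, let $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$ and

$$r(w,\mu)=\bigl(\nabla_xL(w),\ g(x),\ X(x)Z-\mu I\bigr),\qquad r_0(w)=r(w,0).$$

Norms are Euclidean or Frobenius norms. A point $w$ is *interior* if $X=X(x)\succ0$ and $Z\succ0$. The extreme eigenvalues of $XZ$ are then denoted by $\lambda_{\min}(w)$ and $\lambda_{\max}(w)$, and we put $\kappa(w)=\lambda_{\max}(w)/\lambda_{\min}(w)$.

Let $w^*=(x^*,y^*,Z^*)$ be a KKT point, that is, $r_0(w^*)=0$, $X^*=X(x^*)\succeq0$ and $Z^*\succeq0$. The following are in force throughout.

**Assumptions**

**(A1)** The functions $f$, $g$ and $X$ have Lipschitz continuous second derivatives near $x^*$.

**(A2)** (Strict complementarity) In a suitable orthonormal basis, $X^*=\operatorname{diag}(X_B^*,0)$ and $Z^*=\operatorname{diag}(0,Z_N^*)$ with $X_B^*\succ0$ and $Z_N^*\succ0$. We partition every $D\in\mathbf S^p$ accordingly as $\begin{pmatrix}D_B&D_U\\D_U^T&D_N\end{pmatrix}$.

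**(A3)** (Nondegeneracy) The map $h\mapsto(\nabla g(x^*)^Th,(\mathcal A(x^*)h)_N)$ is onto. Its kernel $C$ is the critical cone.

**(A4)** (Second order sufficiency, see [13]) The matrix $\nabla_x^2L(w^*)+\hat H$ is positive definite on $C$, where

$$h^T\hat Hh=2\operatorname{tr}\bigl(D_U^T(X_B^*)^{-1}D_UZ_N^*\bigr),\qquad D=\mathcal A(x^*)h.$$

We take both diagonal blocks to be nonempty, since otherwise $\hat H=0$. Under these assumptions, [18, Lemma 1] gives

$$\|r_0(w)\|=\Theta(\|w-w^*\|)\qquad\text{as } w\to w^*. \tag{2}$$

To measure how much of $\hat H$ the problem needs, we define

$$\ell^*(\theta)=\min_{h\in C,\ \|h\|=1}h^T\bigl(\nabla_x^2L(w^*)+\theta\hat H\bigr)h,\qquad \theta^*=\inf\{\theta\ge0\mid\ell^*(\theta)>0\},$$

with $\ell^*\equiv+\infty$ if $C=\{0\}$. Otherwise $\ell^*$ is continuous, concave and nondecreasing, and $\ell^*(1)>0$. Hence $0\le\theta^*<1$ and

$$\ell^*(\theta)<0\ \text{ for } 0\le\theta<\theta^*,\qquad \ell^*(\theta)>0\ \text{ for }\theta>\theta^*. \tag{3}$$

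We have $\theta^*=0$ exactly when $\nabla_x^2L(w^*)$ is positive semidefinite on $C$, as in linear SDP. Every value in $[0,1)$ occurs (Sect. 7.2).

## 3 Scaled Newton equations

Let $w$ be interior, let $T$ be a nonsingular scaling matrix, and put $S=T^TT$. With $\Delta X=\mathcal A(x)\Delta x$, the scaled Newton equations of [18] are equivalent to

$$\nabla_x^2L(w)\Delta x-\nabla g(x)\Delta y-\mathcal A^*(x)\Delta Z=-\nabla_xL(w),\qquad \nabla g(x)^T\Delta x=-g(x), \tag{4}$$

$$\operatorname{sym}(SF)=0,\qquad F=XZ+\Delta XZ+X\Delta Z-\mu I. \tag{5}$$

For $D\in\mathbf S^p$, let $\mathcal H_TD$ be the solution $Y\in\mathbf S^p$ of $\operatorname{sym}(S(XY-DZ))=0$. It exists and is unique because $SX$ has positive eigenvalues. In particular,

$$\mathcal H_TD=X^{-1}DZ\ \text{ for every } T,\quad\text{whenever } X^{-1}DZ \text{ is symmetric}. \tag{6}$$

Equation (5) says that $\Delta Z=\mu X^{-1}-Z-\mathcal H_T\Delta X$. Eliminating $\Delta Z$ leaves the *Newton matrix*

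$$\begin{pmatrix}\nabla_x^2L(w)+H_T&-\nabla g(x)\\-\nabla g(x)^T&0\end{pmatrix},\qquad H_T=\mathcal A^*(x)\mathcal H_T\mathcal A(x).$$

The matrix $H_T$ is symmetric if $TXT^T$ and $T^{-T}ZT^{-1}$ commute, which is the class of scalings used in [19]. Our main object is

$$\ell_T(w)=\min\{h^T(\nabla_x^2L(w)+H_T)h\mid\nabla g(x)^Th=0,\ \|h\|=1\}.$$

Near $x^*$ the matrix $\nabla g(x)$ has full column rank, so $\ell_T(w)>0$ makes the Newton matrix nonsingular. If $H_T$ is symmetric, then $\ell_T(w)>0$ is the usual inertia condition, and $\ell_T(w)=0$ makes the Newton matrix singular.

**Standard scalings** We call the following three choices standard (see [14]). Here $W\succ0$ is defined by $WZW=X$.

| Direction | $S$ | Operator | $\mathfrak m(s,t)$ | $\theta(\kappa)=\mathfrak m(1,1/\kappa)$ | $\theta(\infty)$ |
|---|---|---|---|---|---|
| HKM | $X^{-1}$ | $\mathcal H_TD=\operatorname{sym}(X^{-1}DZ)$ | $(s+t)/2$ | $(1+1/\kappa)/2$ | $1/2$ |
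| NT | $W^{-1}$ | $\mathcal H_TD=W^{-1}DW^{-1}$ | $\sqrt{st}$ | $1/\sqrt\kappa$ | $0$ |
| dual HKM | $Z$ | $\mathcal H_T^{-1}Y=\operatorname{sym}(XYZ^{-1})$ | $2st/(s+t)$ | $2/(1+\kappa)$ | $0$ |

For these choices, $\langle D,\mathcal H_TD\rangle$ is invariant under $(X,D,Z)\mapsto(PXP^T,PDP^T,P^{-T}ZP^{-1})$ with $P$ nonsingular. Such a transformation brings us to $X=I$ and $Z=\operatorname{diag}(\lambda_i)$, where

$$\langle D,\mathcal H_TD\rangle=\sum_{i,j}\mathfrak m(\lambda_i,\lambda_j)D_{ij}^2. \tag{7}$$

## 4 Preliminaries for analysis of the Newton matrix

Let $\diamond$ be the arithmetic, geometric or harmonic mean of positive definite operators. We use two known properties [2,7]. The mean $\mathcal L\diamond\mathcal R$ is monotone in both arguments, and every linear isometry $J$ satisfies

$$J^*(\mathcal L\diamond\mathcal R)J\preceq(J^*\mathcal LJ)\diamond(J^*\mathcal RJ). \tag{8}$$

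**Lemma 1** *Let $X,Z\succ0$, let the eigenvalues of $XZ$ lie in $[\lambda,\kappa\lambda]$ with $\lambda>0$, and let the scaling be standard. Then, for all $D\in\mathbf S^p$,*

$$\langle D,\mathcal H_TD\rangle\ge\operatorname{tr}(DZDZ)/(\kappa\lambda). \tag{9}$$

*If $Z_U=0$, then also*

$$\langle D,\mathcal H_TD\rangle\ge2\theta(\kappa)\operatorname{tr}(D_U^TX_B^{-1}D_UZ_N). \tag{10}$$

*Proof* Inequality (9) follows from (7) and $\mathfrak m(\lambda_i,\lambda_j)\ge\lambda_i\lambda_j/(\kappa\lambda)$.

For (10), define positive definite operators on $\mathbf R^{p\times p}$ by $\mathcal LY=XYZ^{-1}$ and $\mathcal RY=Z^{-1}YX$. Then $\mathcal H_T^{-1}$ is the restriction of $\mathcal L\diamond\mathcal R$ to $\mathbf S^p$, where $\diamond$ is harmonic for HKM, geometric for NT and arithmetic for dual HKM. The first and last cases are immediate from the table. For NT, the positive definite operator $\mathcal GY=WYW$ satisfies $\mathcal G\mathcal L^{-1}\mathcal G=\mathcal R$, which characterizes the geometric mean. In all three cases $1\diamond\kappa=1/\theta(\kappa)$.

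Put $J(U,V)=\begin{pmatrix}0&U\\V^T&0\end{pmatrix}$ and $\mathcal QU=X_BUZ_N^{-1}$. Since $Z$ is block diagonal, $Y=J(U,V)$ satisfies

$$\langle Y,\mathcal LY\rangle=\langle U,\mathcal QU\rangle+\operatorname{tr}(VX_NV^TZ_B^{-1}).$$

The relation $\lambda Z^{-1}\preceq X\preceq\kappa\lambda Z^{-1}$ gives $X_N\preceq\kappa\lambda Z_N^{-1}$ and $Z_B^{-1}\preceq X_B/\lambda$. Hence $J^*\mathcal LJ\preceq\mathcal Q\oplus\kappa\mathcal Q$. By transposition, $J^*\mathcal RJ\preceq\kappa\mathcal Q\oplus\mathcal Q$. Monotonicity and (8) yield

$$J^*(\mathcal L\diamond\mathcal R)J\preceq\theta(\kappa)^{-1}(\mathcal Q\oplus\mathcal Q).$$

For the symmetric matrix $Y=J(U,U)$, we therefore have

$$\langle D,\mathcal H_TD\rangle\ge2\langle D,Y\rangle-\langle Y,\mathcal H_T^{-1}Y\rangle\ge4\langle D_U,U\rangle-\frac2{\theta(\kappa)}\langle U,\mathcal QU\rangle.$$

The choice $U=\theta(\kappa)X_B^{-1}D_UZ_N$ gives (10). □

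Next we construct points at which (10) is asymptotically tight. For $X$ near $X^*$, let

$$\Sigma(X)=X_N-X_U^TX_B^{-1}X_U,\qquad P=\begin{pmatrix}I&0\\-X_U^TX_B^{-1}&I\end{pmatrix},$$

so that $PXP^T=\operatorname{diag}(X_B,\Sigma(X))$. The map $\Psi(x)=(g(x),\Sigma(X(x)))$ has the derivative

$$\Psi'(x)h=\bigl(\nabla g(x)^Th,\ (P(\mathcal A(x)h)P^T)_N\bigr).$$

By (A3), $\Psi'(x^*)$ is onto and has kernel $C$. So for small $\mu>0$ there is $x(\mu)=x^*+O(\mu)$ with $\Psi(x(\mu))=(0,\mu(Z_N^*)^{-1})$. For $0<\rho\le1$, with $X_B$ and $P$ evaluated at $x(\mu)$, we set

$$w(\mu,\rho)=\bigl(x(\mu),\ y^*,\ P^T\operatorname{diag}(\rho\mu X_B^{-1},Z_N^*)P\bigr).$$

This point is interior and equals $w^*+O(\mu)$ uniformly in $\rho$. The eigenvalues of $XZ$ there are $\rho\mu$ and $\mu$.

**Lemma 2** *For a standard scaling and fixed $\rho\in(0,1]$,*
$$\limsup_{\mu\downarrow0}\ell_T(w(\mu,\rho))\le\ell^*(\theta(1/\rho)).$$

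*Proof* Let $h\in C$ be a unit vector. Since $\Psi'$ has constant rank near $x^*$, there are unit vectors $h_\mu\to h$ with $\Psi'(x(\mu))h_\mu=0$. Then $\nabla g(x(\mu))^Th_\mu=0$, and $D=P(\mathcal A(x(\mu))h_\mu)P^T$ has $D_N=0$. By invariance and (7),

$$h_\mu^TH_Th_\mu=\rho\mu\operatorname{tr}\bigl((X_B^{-1}D_B)^2\bigr)+2\,\mathfrak m(1,\rho)\operatorname{tr}(D_U^TX_B^{-1}D_UZ_N^*).$$

Since $P\to I$, this tends to $\theta(1/\rho)\,h^T\hat Hh$. Minimizing over $h$ proves the lemma. □

## 5 Curvature retained by the Newton matrix

### 5.1 Standard scalings

Limits $w\to w^*$ are taken over interior points.

**Theorem 1** *Suppose that (A1)–(A4) hold. For each standard scaling and each $\kappa\in[1,\infty]$,*

$$\liminf_{w\to w^*,\ \kappa(w)\le\kappa}\ell_T(w)=\ell^*(\theta(\kappa)).$$

*Proof* The inequality $\le$ is Lemma 2 with $\rho=1/\kappa$. For $\kappa=\infty$, we let $\rho\downarrow0$ afterwards.

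For the converse, let $w_k\to w^*$ with $\kappa(w_k)\le\kappa$ and with $\ell_T(w_k)$ bounded above. Let $h_k$ attain $\ell_T(w_k)$. Passing to a subsequence, we have $h_k\to h$ and $D_k=\mathcal A(x_k)h_k\to D=\mathcal A(x^*)h$. By (9),

$$\operatorname{tr}(D_kZ_kD_kZ_k)=O(\lambda_{\max}(w_k))\to0.$$

Thus $D_N=0$, and $h$ is a unit vector in $C$.

Because $Z_N^*\succ0$, there are orthogonal matrices $Q_k\to I$ for which $Q_k^TZ_kQ_k$ is block diagonal. We apply (10) in these bases. Since $\theta$ is decreasing, we obtain

$$\liminf_k h_k^TH_T(w_k)h_k\ge\theta(\kappa)\,h^T\hat Hh.$$

Hence $\liminf_k\ell_T(w_k)\ge\ell^*(\theta(\kappa))$. □

**Corollary 1** *Suppose that (A1)–(A4) hold, and fix a standard scaling and $\kappa\in[1,\infty]$.*

(i) *If $\theta(\kappa)>\theta^*$, then $\ell_T$ has a positive lower bound on the interior points near $w^*$ with $\kappa(w)\le\kappa$.*

(ii) *If $\theta(\kappa)<\theta^*$, then the Newton matrix is singular along a sequence of interior points $w_k\to w^*$ with $\kappa(w_k)\le\kappa$ and $r_0(w_k)=O(\lambda_{\min}(w_k))$.*

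*Proof* Part (i) follows from Theorem 1 and (3). For (ii), choose $\rho_0\in(0,1)$ with $1/\rho_0\le\kappa$ and $\theta(1/\rho_0)<\theta^*$. For small $\mu$, Lemma 2 gives $\ell_T(w(\mu,\rho_0))<0$, while (i) with $\kappa=1$ gives $\ell_T(w(\mu,1))>0$. So $\ell_T(w(\mu,\rho))=0$ for some $\rho\in(\rho_0,1)$. At that point $r_0=O(\mu)$ and $\lambda_{\min}\ge\rho_0\mu$. □

For $\theta^*>0$, the critical values of $\kappa$ are therefore

$$\frac1{2\theta^*-1}\ \ \text{(HKM, if }\theta^*>1/2),\qquad \frac1{(\theta^*)^2}\ \ \text{(NT)},\qquad \frac{2-\theta^*}{\theta^*}\ \ \text{(dual HKM)}.$$

If $0<\theta^*<1/2$, the HKM matrix is nonsingular at all interior points near $w^*$, whereas the other two are not.

### 5.2 Arbitrary scalings

The next theorem shows that the missing half cannot be recovered by another choice of $T$. The proof uses chords from interior points to the boundary of the cone, on which all scalings agree.

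**Theorem 2** *Suppose that (A1)–(A4) hold, and let $h\in C$. There are interior points $w_t\to w^*$ and vectors $h_t\to h$ $(t\downarrow0)$ with $\nabla g(x_t)^Th_t=0$ such that $h_t^TH_T(w_t)h_t$ does not depend on $T$ and*

$$h_t^TH_T(w_t)h_t\to\tfrac12\,h^T\hat Hh.$$

*Consequently, every rule $w\mapsto T(w)$ satisfies $\liminf_{w\to w^*}\ell_{T(w)}(w)\le\ell^*(1/2)$, and the HKM scaling attains this bound.*

*Proof* We use the following form of the implicit function theorem. Let $\Gamma(t,d)$ be $C^1$, with $\Gamma(0,0)=0$, $\partial_d\Gamma(0,0)$ onto and $\Gamma(t,th)=o(t)$. Then $\Gamma(t,d(t))=0$ along a $C^1$ curve $d(t)=th+o(t)$.

Applied to $\Psi(x^*+d)-(0,t^3I)$, this gives $x_t=x^*+th+o(t)$ with $\Sigma(X)=t^3I$, where $X=X(x_t)$. Thus $X\succ0$ and $X^{-1}=O(t^{-3})$ for small $t>0$.

We apply it again to

$$\Gamma(t,d)=\bigl(\nabla g(x_t)^Td,\ \Sigma(X(x_t)-\mathcal A(x_t)d)\bigr).$$

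The hypotheses hold by (A3), $h\in C$ and $X(x_t)-t\mathcal A(x_t)h=X^*+o(t)$. With the resulting curve $d(t)$, put $D=\mathcal A(x_t)d(t)$ and $Y=X-D$. Then $Y=X^*+o(t)$ and $\Sigma(Y)=0$. Define

$$K=\begin{pmatrix}-Y_B^{-1}Y_U\\I\end{pmatrix},\qquad Z^0=KZ_N^*K^T,\qquad Z=Z^0+t^7X^{-1}.$$

The points $w_t=(x_t,y^*,Z)$ are interior and tend to $w^*$.

Since $\Sigma(Y)=0$, we have $YK=0$, and so $DZ^0=XZ^0$. Therefore

$$X^{-1}DZ=Z^0+t^7X^{-1}DX^{-1}$$

is symmetric. By (6), for every $T$,

$$\langle D,\mathcal H_TD\rangle=\langle X,Z^0\rangle+t^7\operatorname{tr}\bigl((X^{-1}D)^2\bigr)=\operatorname{tr}(K^TXKZ_N^*)+O(t^3).$$

Completing the square gives $K^TXK=\Sigma(X)+V^TX_B^{-1}V$, where

$$V=X_U-X_BY_B^{-1}Y_U=t(\mathcal A(x^*)h)_U+o(t).$$

Hence $\langle D,\mathcal H_TD\rangle=\frac12t^2h^T\hat Hh+o(t^2)$, and $h_t=d(t)/t$ has the stated properties. The last assertion follows by minimizing over unit vectors $h\in C$ and by Theorem 1. □

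**Corollary 2** *Suppose that (A1)–(A4) hold and $\theta^*>1/2$. Let $T(w)$ be continuous on the interior points near $w^*$, with $H_{T(w)}$ symmetric. Then every neighborhood of $w^*$ contains an interior point with a singular Newton matrix.*

*Proof* The components of $\Psi$ can be completed to local coordinates at $x^*$, and in these coordinates interiority is a convex condition. Hence $w^*$ has arbitrarily small neighborhoods whose interior points form a connected set.

On such a set $\ell_{T(w)}(w)$ is continuous. It takes a negative value by Theorem 2 and (3). At $w(\mu,1)$ we have $XZ=\mu I$, so all scalings agree by (6), and the value is positive for small $\mu$ by Corollary 1. It therefore vanishes somewhere. □

For the AHO choice $T=I$, the Newton equations are nonsingular in a full neighborhood of $w^*$ [18, Theorem 1]. When $\theta^*>1/2$, Corollary 2 shows that this is possible only because $H_I$ is not symmetric.

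## 6 Two-step superlinear convergence in wide neighborhoods

We now analyze the two-step algorithm of [18], with its termination test omitted.

**Algorithm scaledSDPIP**

Step 0. Fix $0<\tau<1$ and $0<\xi_-\le\xi_+$. Take an interior point $w_0$ and put $k=0$.

Step 1. Take $\mu_k=\xi_k\|r_0(w_k)\|^{1+\tau}$ with $\xi_k\in[\xi_-,\xi_+]$.

Step 2. Starting at $w_k$, take two consecutive full steps defined by (4) and (5) with $\mu=\mu_k$. Call the results $w_{k+1/2}$ and $w_{k+1}$.

Step 3. Increase $k$ by one and return to Step 1.

The analysis in [18] treats (5) as a small perturbation of the unscaled equation, which is not valid in a wide neighborhood. We estimate the blocks of (5) separately instead. One step centers the diagonal blocks, and the next reduces the off-diagonal block.

**Lemma 3** *Fix a standard scaling and a finite $\kappa$ with $\theta(\kappa)>\theta^*$. Consider a sequence of interior points $w$ and positive numbers $\mu$ and $\varepsilon\to0$, with the index suppressed. Put $\lambda=\lambda_{\min}(w)$ and assume that*

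$$\kappa(w)\le\kappa,\qquad w-w^*=O(\varepsilon),\qquad \varepsilon^2=o(\lambda),\qquad \mu=O(\lambda).$$

*Then (4) and (5) eventually have a unique solution, $\Delta w=O(\varepsilon)$, and the relations*

$$Z_B=\mu X_B^{-1}+O(\varepsilon^2),\qquad X_N=\mu Z_N^{-1}+O(\varepsilon^2) \tag{11}$$

*hold at $w+\Delta w$. If (11) also holds at $w$, then $r(w+\Delta w,\mu)=O(\varepsilon^3/\lambda)$.*

*Proof* Unique solvability follows from Corollary 1. Put $\eta=\varepsilon^2/\lambda\to0$ and $\delta=\varepsilon+\|\Delta w\|$. Since $\lambda\le\langle X,Z\rangle=O(\varepsilon)$, we have $\varepsilon=O(\eta)$.

We first estimate $S$. We have $X_U,Z_U=O(\varepsilon)$ and

$$\langle X_B,Z_B\rangle+\langle X_N,Z_N\rangle=\langle X,Z\rangle+O(\varepsilon^2)=O(\lambda),$$

so $Z_B,X_N=O(\lambda)$. Let

$$G=\operatorname{diag}(I,\lambda^{-1/2}I),\qquad \bar X=GXG,\qquad \bar Z=\lambda^{-1}G^{-1}ZG^{-1}. \tag{12}$$

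The matrices $\bar X$ and $\bar Z$ are bounded and $\det(\bar X\bar Z)\ge1$, so they stay in a compact set of positive definite matrices. Their off-diagonal blocks are $O(\sqrt\eta)$.

The standard matrix $\bar S$ of the pair $(\bar X,\bar Z)$ depends smoothly on the pair, and it is block diagonal when the pair is. Thus $\bar S_U=O(\sqrt\eta)$. Up to a positive factor, which does not affect (5), we have $S=\lambda G\bar SG$, that is,

$$S_B=\lambda\bar S_B,\qquad S_U=O(\varepsilon),\qquad S_N=\bar S_N.$$

Next we expand $F$. Define

$$E_B=Z_B+\Delta Z_B-\mu X_B^{-1},\qquad E_N=X_N+\Delta X_N-\mu Z_N^{-1},$$
$$E_U=X_B(Z_U+\Delta Z_U)+(X_U+\Delta X_U)Z_N.$$

Writing $F_L$ for the lower left block of $F$, we find

$$F_B=X_BE_B+O(\varepsilon\delta),\qquad F_N=E_NZ_N+O(\varepsilon\delta),\qquad F_U=E_U+O(\varepsilon\delta)=O(\delta),$$
$$F_L^T=R+E_BX_U+Z_UE_N,$$

where

$$R=\mu X_B^{-1}X_U+\mu Z_UZ_N^{-1}+Z_B\Delta X_U+\Delta Z_UX_N=O(\lambda\delta).$$

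We will use the fact that a map $E\mapsto P_1EP_2+P_3EP_4$ has a uniformly bounded inverse if $P_1,P_2$ are uniformly positive definite and $P_3,P_4\succeq0$.

The $N$ block of (5) is $\operatorname{sym}(S_U^TF_U+S_NF_N)=0$. It gives $\operatorname{sym}(\bar S_NE_NZ_N)=O(\varepsilon\delta)$, and so $E_N=O(\varepsilon\delta)$.

The $B$ block is $\operatorname{sym}(S_BF_B+S_UF_L)=0$. Dividing it by $\lambda$ and multiplying on both sides by $\bar S_B^{-1}$, we get $\operatorname{sym}(X_BE_B\bar S_B^{-1})=O(\varepsilon\delta+\eta\|E_B\|)$. Hence

$$E_B,\ E_N,\ F_B,\ F_N=O(\varepsilon\delta). \tag{13}$$

The $U$ block is $S_BF_U+S_UF_N+F_B^TS_U+F_L^TS_N=0$. Dividing it by $\lambda$ and using (13), we get

$$\bar S_BE_U+\lambda^{-1}R\bar S_N=O(\eta\delta). \tag{14}$$

We now prove that $\Delta w=O(\varepsilon)$. If not, then along a subsequence $\varepsilon/\|\Delta w\|\to0$ and $\Delta w/\|\Delta w\|\to(h,v,Y)\ne0$. We may assume that $\bar X$, $\bar Z$ and $\bar S$ converge, and in this paragraph the same symbols denote their block diagonal limits. Let $D=\mathcal A(x^*)h$. By (13), $Y_B=0$ and $D_N=0$. By (4), $h\in C$ and

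$$\nabla_x^2L(w^*)h=\nabla g(x^*)v+\mathcal A^*(x^*)Y. \tag{15}$$

Dividing (14) by $\|\Delta w\|$ and taking the limit gives

$$\bar S_B(\bar X_BY_U+D_U\bar Z_N)+(\bar Z_BD_U+Y_U\bar X_N)\bar S_N=0.$$

This is the equation $\operatorname{sym}(\bar S(\bar XY^o+D^o\bar Z))=0$ for the off-diagonal parts $Y^o$ and $D^o$ of $Y$ and $D$. So $Y^o=-\bar{\mathcal H}D^o$, where $\bar{\mathcal H}$ is the standard operator of the limit pair. Since $\bar X_B=X_B^*$ and $\bar Z_N=Z_N^*$, relations (15) and (10) yield

$$h^T\nabla_x^2L(w^*)h=\langle D,Y\rangle=-\langle D^o,\bar{\mathcal H}D^o\rangle\le-\theta(\kappa)\,h^T\hat Hh.$$

By (3), $h=0$, and hence $Y^o=0$. Then (15) and (A3) give $v=0$ and $Y_N=0$, a contradiction.

Thus $\delta=O(\varepsilon)$. Relations (11) at $w+\Delta w$ follow from (13), from $\mu=O(\varepsilon)$ and from $X(x+\Delta x)=X+\Delta X+O(\varepsilon^2)$.

Finally, suppose that (11) holds at $w$. Then $R=\mu X_B^{-1}E_UZ_N^{-1}+O(\varepsilon^3)$, and (14) becomes

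$$\bar S_BE_U\bar S_N^{-1}+(\mu/\lambda)X_B^{-1}E_UZ_N^{-1}=O(\eta\varepsilon).$$

So $E_U=O(\eta\varepsilon)$, and all four blocks of $F$ are $O(\eta\varepsilon)$. By (4) and (A1),

$$r(w+\Delta w,\mu)=(0,0,F)+O(\varepsilon^2)=O(\varepsilon^3/\lambda).\qquad\square$$

For $M>0$, we define the wide neighborhood

$$\mathcal N(\kappa,M)=\{w\text{ interior}\mid\kappa(w)\le\kappa,\ \|r_0(w)\|^{1+\tau}\le M\lambda_{\min}(w)\}.$$

**Theorem 3** *Suppose that (A1)–(A4) hold. Fix a standard scaling, $1<\kappa<\infty$, $M>0$ and $0<\tau<1$, and put $\nu=\min\{1+\tau,2-\tau\}$.*

(i) *Let $\theta(\kappa)>\theta^*$. For every $w_0\in\mathcal N(\kappa,M)$ close enough to $w^*$, Algorithm scaledSDPIP is well defined, all its points are interior, and $w_k\to w^*$. There are constants $c_1,c_2>0$ such that*

$$c_1\|w_k-w^*\|^{1+\tau}\le\|w_{k+1}-w^*\|\le c_2\|w_k-w^*\|^{\nu}. \tag{16}$$

*In particular, $\tau=1/2$ gives order $3/2$.*

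(ii) *Let $\theta(\kappa)<\theta^*$. Then there are points $w_0\in\mathcal N(\kappa,M)$ arbitrarily close to $w^*$ at which the Newton matrix is singular.*

*Proof* Part (ii) follows from Corollary 1(ii).

For (i), take any sequence of points $w\in\mathcal N(\kappa,M)$ tending to $w^*$, with any admissible barrier parameters $\mu$. Put $\varepsilon=\|w-w^*\|$. By (2), $\mu=\Theta(\varepsilon^{1+\tau})$. Hence $\varepsilon^2=o(\mu)$ and $\mu=O(\lambda_{\min}(w))$, and Lemma 3 applies.

The first step gives a point $w'=w^*+O(\varepsilon)$ that satisfies (11). Apply the scaling (12) at $w'$, with $\mu$ in place of $\lambda$. The two scaled matrices tend to $\operatorname{diag}(X_B^*,(Z_N^*)^{-1})$ and its inverse. Thus $w'$ is eventually interior, and all eigenvalues of $XZ$ at $w'$ are $\mu(1+o(1))$.

Lemma 3 now applies at $w'$ with the same $\varepsilon$ and $\mu$. By the same argument, the resulting point $w''$ is interior with eigenvalues $\mu(1+o(1))$. Moreover, $r(w'',\mu)=O(\varepsilon^3/\mu)=O(\varepsilon^{2-\tau})$. Eventually, therefore,

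$$\mu/2\le\|r_0(w'')\|\le\|r(w'',\mu)\|+\sqrt p\,\mu=O(\varepsilon^\nu).$$

Since $\nu>1$, we have $\|r_0(w'')\|^{1+\tau}=o(\mu)$, so $w''\in\mathcal N(\kappa,M)$ eventually.

The sequence was arbitrary, so these conclusions hold with uniform constants on the intersection of $\mathcal N(\kappa,M)$ with a ball around $w^*$. Together with (2), they give (16) for one iteration. We shrink the ball until $c_2\|w-w^*\|^{\nu-1}\le1/2$ on it, and induction completes the proof. □

Theorems 3 and 4 of [18] assume $\|r(w_0,\mu)\|\le M_c\mu^{1+\tau'}$ and $2\tau/(1-\tau)<\tau'<1$, which forces $\tau<1/3$. Near $w^*$, such starting points lie in $\mathcal N(\kappa,M)$ for every $\kappa>1$, so Theorem 3(i) covers them. The lower bound in (16) shows that the exponent $1+\tau'$ displayed in those theorems has to be read as $1+\tau$.

The outer iteration of [19] produces points with $\|r(w,\mu)\|\le M_c\mu$. For $M_c<1$, these satisfy $\kappa(w)\le(1+M_c)/(1-M_c)$ and $r_0(w)=O(\lambda_{\min}(w))$. Hence every $M_c<1$ is admissible for HKM if $\theta^*\le1/2$, and for all three directions if $\theta^*=0$.

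## 7 Local behavior of damped Newton methods

### 7.1 Convergence of the HKM method when $\theta^*<1/2$

In this case no centrality condition is needed. We use a potential function of the type employed by Wang, Monteiro and Pang [16]:

$$\phi(w)=\langle X,Z\rangle+\|\nabla_xL(w)\|^2+\|g(x)\|^2,\qquad \Phi(w)=(p+1)\log\phi(w)-\log\det(XZ).$$

**Algorithm dampedSDPIP**

Step 0. Fix $0<\sigma<1$. Take an interior point $w_0$ and put $k=0$.

Step 1. Compute the HKM direction $\Delta w_k$ for $\mu_k=\sigma\langle X_k,Z_k\rangle/p$.

Step 2. Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ such that $w_{k+1}=w_k+\alpha_k\Delta w_k$ is interior and

$$\alpha_k\|\Delta w_k\|\le\sqrt{\phi(w_k)},\qquad \phi(w_{k+1})\le\phi(w_k),\qquad \Phi(w_{k+1})\le\Phi(w_k)-\tfrac12(1-\sigma)\alpha_k.$$

Step 3. Increase $k$ by one and return to Step 1.

**Theorem 4** *Suppose that (A1)–(A4) hold and $\theta^*<1/2$. From every interior point close enough to $w^*$, Algorithm dampedSDPIP is well defined and converges to $w^*$.*

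*Proof* Interior points satisfy $\|XZ\|^2\le\|X\|\|Z\|\langle X,Z\rangle$. By this, (2) and Corollary 1 with $\kappa=\infty$, there are a closed ball $\mathcal B$ around $w^*$ and a constant $c$ such that all interior points of problem (1) in $\mathcal B$ satisfy $\ell_T(w)>0$ and $\|w-w^*\|\le c\sqrt{\phi(w)}$.

Let a prime denote the derivative along $\Delta w$ at such a point. Equation (5) implies $\operatorname{tr}F=0$. With (4), this gives $\phi'\le-(1-\sigma)\phi$. The HKM formula for $\Delta Z$ gives

$$(\log\det(XZ))'=\mu\operatorname{tr}\bigl((XZ)^{-1}\bigr)-p\ge-(1-\sigma)p.$$

Thus $\Phi'\le-(1-\sigma)$, and Step 2 terminates. Moreover, $w_k\in\mathcal B$ implies $\|w_{k+1}-w^*\|\le(c+1)\sqrt{\phi(w_0)}$. So all iterates stay in $\mathcal B$ if $w_0$ is close enough to $w^*$.

Suppose that $\phi(w_k)$ has a positive lower bound. Then so does $\det(X_kZ_k)$, because $\Phi$ decreases. The iterates lie in a compact set of interior points, on which $\Delta w$ is continuous and near which $\phi$ and $\Phi$ are $C^1$. Hence $\alpha_k$ is bounded away from zero and $\Phi(w_k)\to-\infty$, which is impossible on that set. Therefore $\phi(w_k)\to0$ and $w_k\to w^*$. □

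### 7.2 A problem for which the bounds are sharp

For $0\le a<1$, consider

$$\text{minimize } x_2-ax_1^2\quad\text{subject to}\quad X(x)=\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}\succeq0. \tag{17}$$

Its only KKT point is $x^*=0$, $Z^*=\operatorname{diag}(0,1)$, and $x^*$ is the global minimizer. We have $C=\{h\mid h_2=0\}$ and $\ell^*(\theta)=2(\theta-a)$. So (A1)–(A4) hold and $\theta^*=a$.

Call an interior point *feasible* if $\nabla_xL(w)=0$, that is, $Z_{12}=-ax_1$ and $Z_{22}=1$. Newton steps preserve these equations. Feasible points are parametrized by

$$u=x_1,\qquad s=\det X>0,\qquad t=\det Z>0.$$

Put $e=(1-a)u$ and $b=2a-1$. Under the transformation of Sect. 3 with $P=\begin{pmatrix}1&0\\-u&1\end{pmatrix}$, the matrices $X$, $Z$, $\Delta X$ and $\Delta Z$ take the forms

$$\begin{pmatrix}1&0\\0&s\end{pmatrix},\quad \begin{pmatrix}t+e^2&e\\e&1\end{pmatrix},\quad \begin{pmatrix}0&\Delta u\\\Delta u&\beta\end{pmatrix},\quad \begin{pmatrix}\omega&-a\Delta u\\-a\Delta u&0\end{pmatrix}. \tag{18}$$

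In particular, $\chi=\langle X,Z\rangle=s+t+e^2$. The three entries of the HKM equation give

$$\beta=\mu-s-e\Delta u,\qquad \omega=\mu-t-e^2-e\Delta u,\qquad (t-bs)\Delta u=-e(\mu+s).$$

A step of size $\alpha$, with $d=\alpha\Delta u$, therefore leads to $u_+=u+d$ and

$$s_+=(1-\alpha)s+\alpha\mu-ed-d^2,\qquad t_+=(1-\alpha)t+\alpha(\mu-e^2)+bed-a^2d^2. \tag{19}$$

Wächter and Biegler [15] found a failure for all step sizes in nonlinear programming, starting from infeasible points. Muramatsu and Vanderbei [9] showed that HKM affine scaling can fail in linear SDP. The following failure occurs for all step sizes and all centering parameters in $[0,1]$, from feasible points arbitrarily near a regular solution.

**Theorem 5** *Let $1/2<a<1$ in (17), and put $V=\frac b2(\chi-2s)-t$. The feasible points with $V>0$ form a relatively open set whose closure contains $w^*$. Let $w_0$ lie in this set, and let $w_{k+1}=w_k+\alpha_k\Delta w_k$ be any finite or infinite sequence of interior points, where $\alpha_k\ge0$ and $\Delta w_k$ solves the HKM equations with $0\le\mu_k\le\langle X_k,Z_k\rangle/2$. Then*

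$$\langle X_k,Z_k\rangle\ge2V(w_0)/b>0\qquad\text{for all } k.$$

*Proof* Here $b>0$. The points with $u\ne0$ and $s=t=be^2/4$ have $V=be^2/4>0$, and they tend to $w^*$ as $u\to0$.

From (19) we obtain

$$\chi_+=(1-\alpha)\chi+2\alpha\mu-2ad^2,$$
$$bs_++t_+=(1-\alpha)(bs+t)+\alpha(2a\mu-e^2)-(b+a^2)d^2.$$

Since $V=\frac b2\chi-(bs+t)$, it follows that

$$V_+-V=\alpha\Bigl(\frac\chi2-\mu\Bigr)+\alpha(1-a)(\chi-2s)+\bigl(a^2+b(1-a)\bigr)d^2.$$

If $V>0$, then $\chi>2s$, and all three terms are nonnegative. By induction $V(w_k)\ge V(w_0)$. The claim follows from $\chi\ge2V/b$. □

The same family shows that no fixed bound $\kappa>1$ protects any continuous symmetric scaling on all problems.

**Proposition 1** *For every $\kappa>1$ there is $a<1$ with the following property. For every continuous rule $T(w)$ with $H_{T(w)}$ symmetric, the Newton matrix of (17) is singular at feasible points arbitrarily near $w^*$ with $\kappa(w)\le\kappa$.*

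*Proof* For $0\le\gamma<1$ and $s>0$, take $t=(1-\gamma)s$ and $e=\sqrt{2\gamma s}$. Then

$$\kappa(w)+2+\kappa(w)^{-1}=\frac{\chi^2}{st}=\frac{(2+\gamma)^2}{1-\gamma}.$$

Choose $\gamma_0\in(0,1)$ so that $\kappa(w)\le\kappa$ for $\gamma\le\gamma_0$, and let $1-\gamma_0/4<a<1$.

The matrix $D=X-tZ^{-1}$ has $D_{11}=0$ and $D_{12}=e$, so $D=\mathcal Ah$ with $h_1=e$. Also $X^{-1}DZ=Z-tX^{-1}$ is symmetric. By (6) and (18), for every $T$,

$$h^T(\nabla_x^2L+H_T)h=-2ae^2+2e^2+(s-t-e^2)(1-t/s)=e^2(2-2a-\gamma/2).$$

Hence $\ell_T<0$ at $\gamma=\gamma_0$. At $\gamma=0$ we have $XZ=sI$, so $\ell_T>0$ for small $s$ by (6) and Corollary 1. Thus $\ell_T$ vanishes for some $\gamma\in(0,\gamma_0)$, and we let $s\to0$. □

Finally, the exponent $\nu$ in (16) cannot be improved for HKM. For $\tau\le1/2$ this is the lower bound in (16). For $\tau>1/2$, take the linear SDP with $a=0$. A full step gives

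$$u_+=\frac{u(t-\mu)}{s+t},\qquad t_+=\mu-uu_+,\qquad s_+=\mu-(u_+-u)u_+.$$

Suppose that $u\to0$, $s\sim t=O(|u|)$ and $\mu=o(t)$, as is the case for the starting points $s=t=u$. Then $\|w-w^*\|=\Theta(|u|)$ and $\mu=\Theta(|u|^{1+\tau})$. The two steps yield

$$u'\sim u/2,\qquad u''\sim-u^3/(8\mu),\qquad s''\sim t''\sim\mu=o(|u''|).$$

So $\|w''-w^*\|=\Theta(|u|^{2-\tau})$, and $w''$ satisfies the same hypotheses. Thus $3/2$ is the best order that a choice of $\tau\in(0,1)$ can guarantee for this algorithm with the HKM direction.

## 8 Concluding remarks

Under (A1)–(A4), we have shown that one number $\theta^*$ determines how far from the central path the scaled Newton matrix keeps the correct inertia. The HKM, NT and dual HKM directions retain the arithmetic, geometric and harmonic means of $1$ and $1/\kappa$ as fractions of the curvature term. Without a centrality condition, the HKM fraction $1/2$ is optimal among all scalings. An inertia test can therefore fail arbitrarily near a regular minimizer solely because the iterate is poorly centered.

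We have not treated the borderline case $\theta(\kappa)=\theta^*$. Also, while singular HKM matrices occur on every problem with $\theta^*>1/2$, the failure for all step sizes is proved only for (17). That failure concerns the exact Hessian and a common primal-dual step size, so it does not conflict with global convergence results for methods that modify the Hessian.
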